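# Optimal Learning of Extensive-width Random Networks from Noiseless Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of samples and all widths are proportional to the input dimension $d$, a deep random network is expected to be exactly as hard to learn as a noisy linear function. The noise in this picture stands for the non-linear part of the network, which is deterministic. We ask whether it still acts as noise when the labels are exact. We prove that it does if the last hidden layer is smooth. If that layer consists of sign units, it does so only until the number of samples reaches the width of the layer. The labels then determine all its activations on the train set, and the Bayes-optimal error drops discontinuously. For one hidden layer we give the error in closed form on both sides of the transition. At any fixed depth, $O(d)$ scalar labels suffice to learn such a network, which has order $d^2$ parameters, to any prescribed accuracy.

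## 1 Introduction

Random neural networks are a standard testing ground for the question of how much data a non-linear function requires. Cui, Krzakala and Zdeborová [1] studied deep targets with Gaussian weights, with the sample size $n$, the dimension $d$ and all widths comparable. They conjectured a formula for the Bayes-optimal test error, for odd activations.

The formula says three things. The widths play no role. Ridge regression is optimal. A residual error $\epsilon_r$, due to the non-linearities, survives however large $n/d$ is, and parameter counting suggests that removing it takes $n\sim d^2$ samples.

The conjecture has been proved for smooth activations and noisy labels [2, 3]. However, the learning curves in [1] are drawn at zero label noise, and the sign is among the activations on which the underlying Gaussian equivalence is tested. Without label noise, the residual is an exact function of the input. *Can a learner tell it apart from noise using only linearly many samples?* The answer depends on the last hidden layer.

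**Main contributions**

- For a last hidden layer of $k$ sign units and noiseless labels, we prove that the Bayes-optimal error jumps at $n=k$, at every depth. The formula of [1] holds below this point and fails above it.
- For one hidden layer, we compute the learning curve on both sides. Above the transition it is that of a single noiseless perceptron, and the hidden units specialize.
- At every depth, the error above the transition is bounded by a negative power of $n/d$. The residual is therefore learnable in the proportional regime.
- If the last hidden layer is smooth, we prove the formula at zero noise for all $n/d$, even when earlier layers use the sign.

### 1.1 Related works

**Bayesian learning at extensive width.** Camilli et al. [2, 3] prove the reduction to a linear model for odd $C^2$ activations and positive label noise. We borrow from [3] the strategy of removing one layer at a time, and carry it out in Wasserstein distance. The regime $n\sim d^2$ is analyzed with statistical physics methods in [4, 5], and [5] locates specialization at that scale. The learning curve of the perceptron is classical [6] and was proved in [7].

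**Inference from exact observations.** One precise real number can encode many discrete unknowns. This is exploited for discrete regression in [8] and for periodic neurons in [9]. Closest to our setting is the hidden subset sum problem, in which both the coefficients and the subsets are unknown. Our decoder first finds a span and then the binary vectors in it, following Nguyen and Stern [10]; see also [11].

**Sign vectors in a subspace.** For independent entries, Odlyzko [12] and Kahn, Komlós and Szemerédi [13] showed that the span of random sign vectors typically contains no further sign vector. This gives uniqueness of binary matrix factorizations [14]. Our entries are signs of a possibly low-rank Gaussian matrix, so they are dependent and need a different argument.

**Entropic central limit theorems.** The combination of Stein kernels with Fisher information bounds comes from [15, 16].

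## 2 Setting

The inputs $x^1,\dots,x^n$ are independent $\mathcal N(0,I_d)$ vectors, and form the rows of $X$. With $k_0=d$ and $h^0(x)=x$, the labels are

$$
y_\mu=\frac{a^\top h^L(x^\mu)}{\sqrt{k_L}}+\sqrt\Delta\,\xi_\mu,\qquad h^\ell(x)=\sigma_\ell\Big(\frac{W_\ell\, h^{\ell-1}(x)}{\sqrt{k_{\ell-1}}}\Big).
$$

The entries of $a$, $W_\ell\in\mathbb R^{k_\ell\times k_{\ell-1}}$ and $\xi$ are independent standard Gaussians. The depth $L$ is fixed, and $d\to\infty$ with $n/d\to\alpha$ and $k_\ell/d\to\gamma_\ell$, all in $(0,\infty)$. We write $k=k_L$ and $\gamma=\gamma_L$. Throughout, $G$ is a standard Gaussian, $\Phi$ is its distribution function, and "w.h.p." means with probability $1-o(1)$.

Each $\sigma_\ell$ is odd, vanishes only at $0$, and is either Lipschitz or the sign. We normalize $\mathbb E\sigma_\ell(G)^2=1$, absorbing other weight variances into the activations, and assume that $\sigma_L$ is not linear. Set

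$$
\kappa_\ell=\mathbb E[G\sigma_\ell(G)],\qquad \rho=\prod_{\ell=1}^L\kappa_\ell^2\in(0,1),\qquad \epsilon_r=1-\rho+\Delta .
$$

The Bayes-optimal error $\mathcal E_n$ is the least mean squared error with which a fresh label can be predicted from its input and $(X,y)$. The limit conjectured in [1] (in the normalization of its Appendix B) is the positive root $e=e(\alpha)$ of

$$
e=\epsilon_r+\frac{\rho\, e}{e+\alpha\rho}. \tag{1}
$$

It decreases continuously from $1+\Delta$ to $\epsilon_r$.

## 3 Bayes-optimal Error

### 3.1 One hidden layer

Let $q(\alpha)$ be the unique solution in $(0,1)$ of

$$
\frac q{\sqrt{1-q}}=\frac\alpha\pi\,\mathbb E\bigg[\frac{e^{-qG^2/2}}{\Phi(\sqrt q\,G)}\bigg]. \tag{2}
$$

**Theorem 3.1.** *Let $L=1$, $\sigma_1=\mathrm{sign}$ and $\Delta=0$, so that $\rho=2/\pi$. Then*

$$
\lim_{d\to\infty}\mathcal E_n=\begin{cases}e(\alpha),&\alpha<\gamma,\\[3pt] \dfrac2\pi\arccos q(\alpha),&\alpha>\gamma.\end{cases}
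$$

The first branch never falls below $1-2/\pi\approx0.363$, whereas the second decays like $1.25/\alpha$. For large $\gamma$, almost the whole residual thus disappears within a window of $o(d)$ samples around $n=k$.

The non-specialization conjecture of [1] also fails for $\alpha>\gamma$. Up to a signed permutation, the rows of a posterior sample of $W_1$ have non-vanishing overlap with those of the target (Appendix D.2).

### 3.2 Deep networks

Let $S$ be the $n\times k$ matrix with rows $h^L(x^\mu)$. A learner who was shown $S$ would predict the last hidden layer at a fresh input $x$ with error

$$
\mathcal M_n=\frac1k\,\mathbb E\big\|h^L(x)-\mathbb E[h^L(x)\mid X,S,x]\big\|^2 .
$$

Define also $g(v)=\mathbb E(\sqrt v\,|G|-1)_+^2$, which is positive for $v>0$.

**Theorem 3.2.** *Let $L\ge1$, $\sigma_L=\mathrm{sign}$ and $\Delta=0$.*

*(i) If $\alpha<\gamma$, then $\mathcal E_n\to e(\alpha)$.*

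*(ii) If $\alpha>\gamma$, then w.h.p. the vector $y$ determines $(S,a)$ up to a signed permutation of the units, and $\mathcal E_n=\mathcal M_n+o(1)$. Moreover,*

$$
\limsup_{d\to\infty}\mathcal E_n\le\min\big\{\,e(\alpha)-g(1-e(\alpha)),\ C\alpha^{-c}\,\big\}, \tag{3}
$$

*where $C,c>0$ depend only on the architecture.*

The first bound in (3) shows that the error drops by at least $g(1-e(\gamma))$ at $\alpha=\gamma$. The second shows that it vanishes as $\alpha\to\infty$. Ridge regression with regularization $\epsilon_r/\rho$ has limiting error $e(\alpha)$ for every $\alpha$ (Appendix B.2), so it is optimal below the transition and suboptimal above it.

Either a smooth last layer or a fixed amount of noise removes the transition.

**Proposition 3.3.** *We have $\mathcal E_n\to e(\alpha)$ for every $\alpha$ in each of the following cases:*

*(a) $\Delta=0$, and $\sigma_L$ is $C^2$ with bounded first and second derivatives;*

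*(b) $\Delta>0$ is fixed.*

For smooth activations, (b) is due to [3]. We include it because, for the sign, it shows that the limits $\Delta\to0$ and $d\to\infty$ do not commute. Case (a) covers the noiseless $\tanh$ regression targets of [1].

## 4 Decoding the Last Hidden Layer

For sign units and $\Delta=0$ we have $y=Sa/\sqrt k$, and $S$ takes finitely many values. The law of $y$ is therefore a finite mixture of Gaussians.

When $\alpha<\gamma$, the typical components are non-degenerate, and the mixture is close in entropy to a single Gaussian. When $\alpha>\gamma$, each component lives on a proper subspace, and $y$ reveals which one. The next result shows that the subspace determines the matrix. A *sign vector* is an element of $\{\pm1\}^n$.

**Proposition 4.1.** *If $\sigma_L=\mathrm{sign}$ and $\alpha>\gamma$, then w.h.p. $S$ has rank $k$, and the only sign vectors in its column span are its columns and their negatives.*

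Each label then carries the $k$ bits of a hidden pattern, which is how parameter counting is evaded. The labels nevertheless stay close to Gaussian in Wasserstein distance for every $\alpha$ (Lemma B.1). Gaussian equivalence in that sense does not determine the Bayes error.

## 5 Beyond Exact Labels

Polynomially many bits of precision are enough.

**Proposition 5.1.** *If $\sigma_L=\mathrm{sign}$, $\alpha>\gamma$ and $\Delta\le2^{-5nk}$, then still $\mathcal E_n=\mathcal M_n+o(1)$.*

We do not locate the crossover between this noise level and a constant one.

## Conclusion

With exact labels, the residual of an extensive-width network behaves as noise throughout the proportional regime if the last hidden layer is smooth. For sign units it does so only up to $n=k$, after which it can be decoded.

The results are information-theoretic. Our decoder is an exhaustive search, and we do not know whether a polynomial-time algorithm succeeds with $n=O(d)$. For $L\ge2$ we have bounded $\mathcal M_n$ but not computed its limit.

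## References

1. H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML 2023; arXiv:2302.00375.
2. F. Camilli, D. Tieplova, J. Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635.
3. F. Camilli, D. Tieplova, E. Bergamin, J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577.
4. A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. NeurIPS 2024.
5. J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical physics of deep learning: optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
6. M. Opper, D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. Phys. Rev. Lett., 1991.
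7. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019; arXiv:1708.03395.
8. D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. NeurIPS 2018.
9. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.
10. P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. CRYPTO 1999.
11. J.-S. Coron, A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO 2020.
12. A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory A, 1988.
13. J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random ±1-matrix is singular. J. Amer. Math. Soc., 1995.
14. M. Slawski, M. Hein, P. Lutsik. Matrix factorization with binary components. arXiv:1401.6024.
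15. M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. arXiv:1403.5855.
16. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. Inst. H. Poincaré Probab. Statist., 2019.
17. W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:1306.2410.
18. R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
19. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
21. P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.

## Appendix A. Statistics of the Post-activations

Constants $C,c>0$ do not depend on $d$. For matrices, $\|\cdot\|$ is the operator norm.

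Let $H_\ell$ have rows $h^\ell(x^\mu)$, and put $R_\ell=H_\ell H_\ell^\top/k_\ell$. Given the earlier layers, the columns of $H_\ell$ are independent copies of $\sigma_\ell(z)$ with $z\sim\mathcal N(0,R_{\ell-1})$.

Every fixed moment of $(R_\ell)_{\mu\mu}$ and of $\|R_0\|$ is bounded, so $\mathbb E\|y\|^{2p}=O(n^p)$. By Cauchy–Schwarz, events of probability $o(1)$ contribute $o(n)$ to the expected squared norms below. We discard them without further comment.

We use the following standard bound [18]. For $m$ i.i.d. centered $C$-subgaussian vectors in dimension $p$, with probability at least $1-2e^{-u}$,

$$
\|\text{sample covariance}-\text{covariance}\|\le C\Big(\sqrt{\tfrac{p+u}m}+\tfrac{p+u}m\Big). \tag{4}
$$

Call an $n\times n$ covariance $R$ *regular* if $\|R\|\le C$ and $\max_{\mu,\nu}|R_{\mu\nu}-\delta_{\mu\nu}|\le C\sqrt{\log n/n}$.

**Lemma A.1.** *Let $R$ be regular, $z\sim\mathcal N(0,R)$, and $\varphi$ odd and Lipschitz, or the sign. Then $\varphi(z)$ is $C$-subgaussian and, with $\kappa=\mathbb E[G\varphi(G)]$,*

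$$
\big\|\mathrm{Cov}\,\varphi(z)-\kappa^2R-(\mathbb E\varphi(G)^2-\kappa^2)I\big\|\to0. \tag{5}
$$

*Moreover, $R_0,\dots,R_L$ are regular w.h.p.*

*Proof.* For Lipschitz $\varphi$, subgaussianity is Gaussian concentration. For the sign we use [17, Theorem 1]: if $R\preceq p\,\mathrm{diag}(R)$, then $\mathbb E\prod f_\mu(z_\mu)\le\prod(\mathbb Ef_\mu(z_\mu)^p)^{1/p}$ for non-negative $f_\mu$. This gives
$$\mathbb Ee^{u\cdot\mathrm{sign}(z)}\le\prod_\mu\cosh(pu_\mu)^{1/p}\le e^{p\|u\|^2/2}.$$

For (5), expand in Hermite polynomials. Only odd degrees occur. The linear term is $DRD$, with $D$ diagonal and $\|D-\kappa I\|\to0$. The remaining terms contribute $\mathbb E\varphi(G)^2-\kappa^2+o(1)$ on the diagonal and $O(|R_{\mu\nu}|^3)$ off it. Since
$$\sum_{\nu\ne\mu}|R_{\mu\nu}|^3\le\|R\|^2\max_{\nu\ne\mu}|R_{\mu\nu}|\to0,$$
the off-diagonal part vanishes in operator norm.

The Wishart matrix $R_0$ is regular w.h.p. If $R_{\ell-1}$ is regular, (4) bounds $\|R_\ell\|$. The conditional mean of $(R_\ell)_{\mu\nu}-\delta_{\mu\nu}$ is $O(|(R_{\ell-1})_{\mu\nu}-\delta_{\mu\nu}|)$, and Bernstein's inequality bounds all the fluctuations by $C\sqrt{\log n/n}$. ∎

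**Lemma A.2.** *If $\sigma_L=\mathrm{sign}$ and $\alpha<\gamma$, then $R_L\succeq cI$ w.h.p.*

*Proof.* Condition on a regular $R_{L-1}$. By (5), the columns $s_i$ of $S$ have covariance $\Lambda\succeq I/3$. Uniformly over fixed $0\preceq M\preceq I$,

$$
\mathbb E\,|s_i^\top Ms_i-\mathrm{tr}\,M\Lambda|=o(n). \tag{6}
$$

Indeed, replacing the sign by a Lipschitz function at squared $L^2$ distance $\eta$ changes the form by $C\sqrt\eta\,n$ in $L^1$. The new form has variance $O_\eta(n)$ by the Gaussian Poincaré inequality.

Split $S=(S_1,S_2)$, where $S_1$ has $k'=\lfloor(n+k)/2\rfloor$ columns. Fix $t>0$. Let $B=S_1S_1^\top/n$ and $T=(B+tI)^{-1}$, and let $T_i\succeq T$ be the same resolvent with column $i$ removed. With $b_i=s_i^\top T_is_i/n$, the Sherman–Morrison formula gives

$$
n\ge\mathrm{tr}\,BT=\sum_{i\le k'}\frac{b_i}{1+b_i}.
$$

Put $u=\mathrm{tr}\,T/(3n)$. By (6), $b_i\ge u$ up to an error that is $o(1)$ in $L^1$. Hence $u/(1+u)\le n/k'+o(1)$ w.h.p. Since $\lim n/k'<1$, we get $\mathrm{tr}\,T\le C_1n$ w.h.p., with $C_1$ independent of $t$.

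The span $E$ of the eigenvectors of $B$ with eigenvalue at most $t$ thus has dimension at most $2C_1tn$. It is independent of $S_2$. For $t$ small enough, (4) gives w.h.p. $\|S_2^\top v\|\ge c\sqrt n\|v\|$ on $E$, and $\|S_2\|\le C\sqrt n$. For a unit vector $v=v_E+v_\perp$,

$$
\|S_1^\top v\|\ge\sqrt{tn}\,\|v_\perp\|,\qquad \|S_2^\top v\|\ge\sqrt n\,(c\|v_E\|-C\|v_\perp\|).
$$

One of these is at least a constant times $\sqrt n$. ∎

## Appendix B. The Gaussian Phase

This appendix proves Theorem 3.2(i) and Proposition 3.3. Let $P_X$ be the law of $y$ given $X$. Let $Q_X=\mathcal N(0,K)$, with $K=\rho R_0+\epsilon_rI$, be its counterpart in the noisy linear model. We write $\mathsf W$ for the quadratic Wasserstein distance.

### B.1 Transport to the linear model

**Lemma B.1.** *For every $\alpha$ and $\Delta\ge0$, $\ \mathbb E\,\mathsf W^2(P_X,Q_X)=o(n)$.*

*Proof.* Let $Y_\ell=H_\ell a_\ell/\sqrt{k_\ell}$ with a fresh Gaussian vector $a_\ell$. We claim that, given earlier layers for which $R=R_{\ell-1}$ is regular,

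$$
\mathsf W^2\big(Y_\ell,\ \mathcal N(0,\kappa_\ell^2R+(1-\kappa_\ell^2)I)\big)=o(n). \tag{7}
$$

The Gaussian here is the conditional law of $\kappa_\ell Y_{\ell-1}+\sqrt{1-\kappa_\ell^2}\,\xi'$, with $\xi'$ standard. Since $\mathsf W^2$ is convex under mixing and does not increase when independent noise is added, the lemma follows from (7) by induction on $\ell$.

To prove (7), fix $\eta>0$. Take a smooth odd Lipschitz $\varphi$ at squared $L^2$ distance at most $\eta$ from $\sigma_\ell$, under all centered Gaussians of variance in $[1/2,2]$. Write the pre-activation columns as $R^{1/2}g_i$, with $g_i$ standard. Set $F(g)=\varphi(R^{1/2}g)$, $b=a_\ell/\|a_\ell\|$ and

$$
Y=\sum_ib_iF(g_i)+\sqrt\eta\,\xi' .
$$

Then $\mathbb E\|Y_\ell-Y\|^2\le C\eta n+O(1)$. Given $b$, the covariance of $Y$ is $\Lambda=\mathrm{Cov}\,F+\eta I$.

Define
$$\tau(g)=\int_0^1\mathbb E_{g'}\big[\nabla F(tg+\sqrt{1-t^2}\,g')\big]\,\nabla F(g)^\top dt .$$
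By the Gaussian covariance identity, $\mathbb E[Ff(F)]=\mathbb E[\tau\nabla f(F)]$ for smooth $f$; that is, $\tau$ is a Stein kernel for $F$. It satisfies $\mathbb E\tau=\mathrm{Cov}\,F$ and $\|\tau\|\le C_\eta$. Given $b$, the matrix $\tau_Y=\sum_ib_i^2\tau(g_i)+\eta I$ is then a Stein kernel for $Y$. By independence,

$$
\mathbb E\|\tau_Y-\Lambda\|_F^2\le C_\eta\, n\,\mathbb E\sum_ib_i^4=O_\eta(1).
$$

By [15, Proposition 3.1], a centered vector with Stein kernel $\tau$ is within $\mathsf W^2\le\mathbb E\|\tau-I\|_F^2$ of the standard Gaussian. Applied to $\Lambda^{-1/2}Y$, this gives $\mathsf W^2(Y,\mathcal N(0,\Lambda))=O_\eta(1)$.

Finally, $\mathsf W^2(\mathcal N(0,\Lambda),\mathcal N(0,\Lambda'))\le n\|\Lambda-\Lambda'\|$. By (5), the left side of (7) is at most $(C\sqrt\eta+o(1))n$, and $\eta$ is arbitrary. ∎

### B.2 Ridge regression

The ridge predictor is $\hat y(x)=\rho\,x^\top X^\top K^{-1}y/d$. Let $r_n$ be its test error. We claim that

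$$
r_n\to e(\alpha),\qquad \mathbb E\,\hat y(x)^2\to1+\Delta-e(\alpha). \tag{8}
$$

In the linear model, $\hat y$ is the conditional mean, and its error is
$$\epsilon_r+\frac\rho d\,\mathbb E\,\mathrm{tr}\Big(I+\frac{\rho X^\top X}{\epsilon_rd}\Big)^{-1}.$$
By the Marchenko–Pastur equation this converges to the root of (1), which proves (8) in that model.

To transfer the result, take $n+1$ samples. The vector of leave-one-out residuals is $Ay$, where $A=\mathrm{diag}(K^{-1})^{-1}K^{-1}$ has norm at most $\|K\|/\epsilon_r$. By exchangeability, the two quantities in (8) are $\mathbb E\|Ay\|^2/(n+1)$ and $\mathbb E\|(I-A)y\|^2/(n+1)$. By Lemma B.1 they have the same limits in both models.

### B.3 From Fisher information to the Bayes error

For a density $p$, write $\mathcal I(p)=\int\|\nabla p\|^2/p$. This functional is convex.

**Lemma B.2.** *Let $\chi\in[0,1]$ be a function of $X$ and the weights, with $\mathbb E\chi\to1$. Let $\tilde P_X$ be the law of $y$ given $X$ after reweighting by $\chi$. If $\mathcal I(\tilde P_X)\le Cn$, then $\sum_{m<n}(r_m-\mathcal E_m)=o(n)$.*

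*Proof.* We may assume that $\chi=0$ unless $R_0$ is regular. Let $\tilde{\mathbb E}$ be the reweighted expectation.

With $p=\mathbb E[\chi\mid X]$ we have $P_X\ge p\tilde P_X$, so the two laws can be coupled to agree with probability $p$. This gives
$$\tilde{\mathbb E}\,\mathsf W^2(\tilde P_X,P_X)\le C\,\mathbb E\big[(2-p-\chi)\|y\|^2\big]=o(n).$$
Hence Lemma B.1 also holds for $\tilde P_X$.

Since $Q_X$ is log-concave, the HWI inequality [19] gives

$$
\mathrm{KL}(\tilde P_X\|Q_X)\le\mathsf W(\tilde P_X,Q_X)\,\Big(2\mathcal I(\tilde P_X)+2\tilde{\mathbb E}\big[\|K^{-1}y\|^2\mid X\big]\Big)^{1/2}.
$$

Thus $\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_X\|Q_X)=o(n)$.

Under $Q_X$, the law of $y_{m+1}$ given the earlier labels is Gaussian. Its mean is the ridge prediction $\hat y_m$ from the first $m$ samples, and its variance is $v_m\le\|K\|\le C$. Let $\tilde y_m$ be the conditional mean under $\tilde P_X$. Any law with mean $\tilde y_m$ has divergence at least $(\tilde y_m-\hat y_m)^2/(2v_m)$ from that Gaussian. The chain rule therefore yields $\sum_m\mathbb E\chi(\tilde y_m-\hat y_m)^2=o(n)$.

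Since $\tilde y_m$ is the best predictor under the reweighted law,

$$
\mathcal E_m\ge\mathbb E\chi(y_{m+1}-\tilde y_m)^2=r_m-\mathbb E(1-\chi)(y_{m+1}-\hat y_m)^2-\mathbb E\chi(\tilde y_m-\hat y_m)^2 .
$$

The middle terms also sum to $o(n)$, because $\sum_m(y_{m+1}-\hat y_m)^2\le\|K\|\,y^\top K^{-1}y$. ∎

Suppose the hypothesis of Lemma B.2 holds for all $\alpha'$ slightly larger than $\alpha$. Since $\mathcal E_m\le r_m$ and $\mathcal E_m$ is non-increasing, averaging over $n\le m<\alpha'd$ and using (8) gives $\liminf\mathcal E_n\ge e(\alpha')$. Letting $\alpha'\downarrow\alpha$ shows that $\mathcal E_n\to e(\alpha)$. It remains to check the hypothesis.

### B.4 Bounds on the Fisher information

**Positive noise.** Take $\chi=1$. By convexity, $\mathcal I(P_X)\le n/\Delta$.

**Sign units, $\alpha<\gamma$.** Take $\chi=\mathbf 1\{R_L\succeq cI\}$, using Lemma A.2. Then $\tilde P_X$ is a mixture of Gaussians $\mathcal N(0,R_L)$, each with Fisher information at most $n/c$.

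**Smooth units.** Write $\sigma=\sigma_L$. Condition on earlier layers with $R=R_{L-1}$ regular, and on a readout with $\max_i|a_i|\le\log k$ and $k/2\le\|a\|^2\le2k$. Off this event, set $\chi=0$.

Let $U=H_{L-1}/\sqrt{k_{L-1}}$, with rows $u_\mu$. We view $y=k^{-1/2}\sum_ia_i\sigma(Uw_i)$ as a function of the rows $w_i$ of $W_L$. Its Jacobian $J$ satisfies

$$
\Gamma:=JJ^\top=\frac1k\sum_ia_i^2D_iRD_i,\qquad D_i=\mathrm{diag}\,\sigma'(Uw_i).
$$

We have $\mathbb ED_iRD_i\succeq\mathrm{Cov}(\sigma'(Uw_i))\circ R$, where $\circ$ is the entrywise product. As $\sigma'$ is even, the off-diagonal entries of this matrix are $O(|R_{\mu\nu}|^3)$. Its diagonal entries tend to $\mathrm{Var}\,\sigma'(G)>0$. Hence $\mathbb E\Gamma\succeq4c_0I$ for some $c_0>0$.

The summands of $\Gamma$ are independent, positive semidefinite and of norm $O(\log^2k/k)$. The matrix Chernoff bound [20] gives

$$
\mathbb P(\lambda_{\min}(\Gamma)\le2c_0)\le ne^{-ck/\log^2k}. \tag{9}
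$$

Let $\psi$ be the function of $\lambda_{\min}(\Gamma)$ that equals $0$ below $c_0$, equals $1$ above $2c_0$, and is linear in between. Take $\chi=\psi^2$.

Fix a unit vector $v\in\mathbb R^n$. Where $\psi>0$, put $\beta=\Gamma^{-1}v$ and $V=J^\top\beta$. Both have bounded norm, and $JV=v$. Differentiating these relations in $W_L$ gives

$$
\nabla V=(I-J^\top\Gamma^{-1}J)M-J^\top\Gamma^{-1}N,
$$

where $M=\sum_\mu\beta_\mu\nabla^2y_\mu$ and $N$ has rows $V^\top\nabla^2y_\mu$. The two matrices are bounded as follows.

- $M$ is block diagonal, with blocks $k^{-1/2}a_iU^\top\mathrm{diag}(\beta_\mu\sigma''(u_\mu\cdot w_i))U$. So $\|M\|_F^2\le C\|\beta\|^2$.
- The $(\mu,i)$ block of $N$ is $k^{-1/2}a_i\sigma''(u_\mu\cdot w_i)(u_\mu\cdot V_i)u_\mu^\top$. So $\|N\|_F^2\le C\|V\|^2$.

Thus $\|\nabla V\|_F\le C$ where $\psi>0$.

Let $\nabla^*$ be the adjoint of the gradient under the Gaussian law of $W_L$. For any vector field $Z$, $\mathbb E(\nabla^*Z)^2\le\mathbb E\|Z\|^2+\mathbb E\|\nabla Z\|_F^2$. For test functions $f$, integration by parts gives $\mathbb E[\chi\,\partial_vf(y)]=\mathbb E[f(y)\nabla^*(\chi V)]$. Also $\nabla^*(\chi V)=\psi\,(\nabla^*(\psi V)-V\cdot\nabla\psi)$.

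By Cauchy–Schwarz, the Fisher information of the reweighted law in direction $v$ is at most

$$
\frac{\mathbb E(\nabla^*(\psi V)-V\cdot\nabla\psi)^2}{\mathbb E\chi}\le C+C\,\mathbb E\|\nabla\psi\|^2\le C .
$$

The last step holds because $\nabla\psi$ is polynomially bounded and vanishes off the event in (9). Summing over an orthonormal basis and removing the conditioning by convexity gives $\mathcal I(\tilde P_X)\le Cn$. ∎

## Appendix C. Sign Vectors in the Span

We prove Proposition 4.1. Condition on a regular $R_{L-1}$. Only signs matter, so we rescale it to a regular matrix $R$ with unit diagonal. The columns $s_i$ are independent copies of $\mathrm{sign}(z)$ with $z\sim\mathcal N(0,R)$.

We must exclude $Sb=0$ for $b\neq0$, and $Sb\in\{\pm1\}^n$ for $b$ with at least two non-zero entries. We treat separately supports of size at most $\delta k$ and larger ones, for a small constant $\delta$.

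### C.1 Small supports

By subgaussianity, a column equals a prescribed pattern on a prescribed set $A$ of rows with probability at most $e^{-c|A|}$. It agrees with a prescribed sign vector on fewer than $n/4$ rows with probability at most $e^{-cn}$.

A $t$-dimensional subspace contains at most $2^t$ sign vectors, since some $t$ coordinates determine the others. So the probability that some set of at most $\delta k$ columns is dependent is at most $\sum_{t\le\delta k}\binom ktk\,2^te^{-cn}$. This is $o(1)$ for small $\delta$.

Now suppose $Sb=v\in\{\pm1\}^n$, where $b$ has support $T$ of size $2\le t\le\delta k$. Choose a set $A$ of $t$ rows with $S_{A,T}$ invertible, and let $i,j$ be the first two elements of $T$. We take a union bound over $T$, $A$, and the restrictions to $A$ of $v$, $s_i$ and $s_j$. There are at most $\binom kt\binom nt8^t$ choices.

Each choice determines $b$ from the columns in $T\setminus\{i,j\}$, on which we condition. We may discard the choice unless $b_ib_j\ne0$. The four numbers $\pm b_i\pm b_j$ then take at least three values. So in each row $\mu$, the requirement $|(Sb)_\mu|=1$ forbids some value $(u_\mu,u'_\mu)$ of $(S_{\mu i},S_{\mu j})$.

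Except with probability $e^{-cn}$, the column $s_i$ agrees with $u$ on at least $n/4$ rows. On those rows $s_j$ must equal $-u'$, which has probability at most $e^{-cn/4}$. For small $\delta$, the union bound is again $o(1)$. We now fix $\delta$.

### C.2 Extracting independent entries

For large supports we will take a union bound over all $2^n$ sign vectors, and a bound $e^{-cn}$ is too weak. We first reveal enough information to make the undetermined entries of $S$ exactly independent.

Let $t=n^{-9/10}$ and $\omega=n^{-1/5}$. Generate each column as $\mathrm{sign}(z+t\zeta)$, with $z,\zeta$ independent $\mathcal N(0,R)$ vectors. Put
$$N=\{\mu:|z_\mu|\le t\log n\},$$
and call the column *active* if $|N|\le n^{1/5}$. By Markov's inequality, each column is active with probability $1-o(1)$.

For an active column, regularity gives $\|R_{NN}-I\|\le\omega$. Given $z$, we can therefore write
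$$\zeta_N=\sqrt{1-\omega}\,\xi'+\zeta',$$
where $\xi'$ is standard Gaussian and $\zeta'$ is an independent Gaussian vector whose coordinates have variance $\omega$.

Form $\tilde S$ from $S$ by replacing, in each active column, the entries outside $N$ by $\mathrm{sign}(z_\mu)$. W.h.p., in all columns, all $|\zeta_\mu|<\log n$ and all $|\zeta'_\mu|\le1$. In particular $\tilde S=S$ w.h.p.

Let $\mathcal F$ be generated by all the vectors $z$ and $\zeta'$ and by the inactive columns. **Given $\mathcal F$, the entries of $\tilde S$ are independent.** Call an entry *free* if its column is active and $|z_\mu|\le t$. On the $\mathcal F$-measurable event that all $|\zeta'_\mu|\le1$, each free entry takes either sign with conditional probability at least $\Phi(-3)$.

**Lemma C.1.** *Fix $\eta>0$ and $M\ge1$. W.h.p., for every set $T$ of at least $\delta k$ columns, fewer than $\eta n$ rows have less than $M$ free entries in $T$.*

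*Proof.* Fix a set $A$ of at least $\eta n$ rows. In one column, the number of $\mu\in A$ with $|z_\mu|\le t$ has mean of order $n^{1/10}$. Correlations are uniformly $o(1)$, so the joint probability of two such events is $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, the column has fewer than $\log n$ free entries in $A$ with probability at most some $p_n\to0$, uniformly in $A$.

The columns are independent. So the probability that, for some $A$, this happens in at least $\delta k/2$ columns is at most $2^{n+k}p_n^{\delta k/2}\to0$. Outside this event, every block $A\times T$ contains at least $(\delta k/2)\log n>Mn$ free entries. Hence some row of $A$ has at least $M$ of them. ∎

### C.3 Large supports

By [21], a sum of $m$ independent fair signs with non-zero coefficients takes any given value with probability at most $m^{-1/2}$. Given $\mathcal F$, a free entry is a mixture of a fair sign, with weight $2\Phi(-3)$, and another law. So a linear form in one row of $\tilde S$ that involves at least $M$ free entries takes any given value with probability at most $C/\sqrt M$.

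Since $\alpha>\gamma$, we can fix $\eta>0$ with $n-k-1\ge2\eta n$ for large $d$. Fix a sign vector $v$ and reveal the rows of $\tilde S$ in order. Define the decreasing subspaces

$$
\mathcal K_\mu=\{(b,b_0)\in\mathbb R^{k+1}:(\tilde Sb)_\nu=b_0v_\nu\text{ for all }\nu\le\mu\}.
$$

Let $T_\mu$ be the union of the supports of the vectors $b$ occurring in $\mathcal K_\mu$. A generic element of $\mathcal K_\mu$ has exactly this support.

Say that row $\mu$ *stalls* if it has at least $M$ free entries in $T_{\mu-1}$ and $\mathcal K_\mu=\mathcal K_{\mu-1}$. Given $\mathcal F$ and the earlier rows, this has probability at most $C/\sqrt M$, as we see by testing one generic element of $\mathcal K_{\mu-1}$. A union bound over $v$ and over sets of rows gives

$$
\mathbb P(\text{for some }v,\text{ at least }\eta n\text{ rows stall}\mid\mathcal F)\le4^n(C/\sqrt M)^{\eta n}.
$$

This tends to $0$ for a large constant $M$.

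Suppose that $\tilde Sb$ is zero or a sign vector, for some $b$ with support larger than $\delta k$. Then $|T_n|>\delta k$ for some $v$. Every $T_\mu$ contains $T_n$, so by Lemma C.1 all but $\eta n$ rows have at least $M$ free entries in $T_{\mu-1}$. At most $k+1$ rows can lower the dimension. Hence at least $n-\eta n-k-1\ge\eta n$ rows stall, which w.h.p. does not occur. ∎

## Appendix D. The Decoded Phase

Here $\sigma_L=\mathrm{sign}$ and $\alpha>\gamma$. Except in D.5, $\Delta=0$.

### D.1 Reduction to the last hidden layer

Only finitely many subspaces are spanned by sign vectors. Since $a$ is Gaussian, almost surely such a subspace contains $y=Sa/\sqrt k$ only if it contains the column span of $S$. That span is therefore the smallest of them containing $y$.

On the event of Proposition 4.1, which can be recognized from the span, we read off $S$ up to a signed permutation of its columns. Solving the linear system then gives the correspondingly permuted $a$.

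The readout is independent of the inputs and the hidden weights. So the optimal predictor given $(X,S,a)$ is $a^\top\mathbb E[h^L(x)\mid X,S,x]/\sqrt k$, and its error is $\mathcal M_n$. Hence $\mathcal E_n\ge\mathcal M_n$.

By symmetry of the prior, this predictor is invariant under signed permutations of the units. It can thus be computed from $(X,y)$ on the event above. Predicting $0$ off the event adds at most the probability of failure to the error. So $\mathcal E_n=\mathcal M_n+o(1)$.

### D.2 One hidden layer

For $L=1$, the posterior given $(X,S)$ factorizes over the rows of $W_1$. So $\mathcal M_n$ is the Bayes mean squared error of one noiseless perceptron with Gaussian weights.

Write $\beta=\sqrt{q/(1-q)}$. By [7, equations (3)–(6) and (9)], for almost every $\alpha$ this error converges to

$$
1-\mathbb E(2\Phi(\beta G)-1)^2=\frac2\pi\arccos q,
$$

where $q$ maximizes
$$\frac q2+\frac12\log(1-q)+2\alpha\,\mathbb E[\Phi(\beta G)\log\Phi(\beta G)].$$
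This function increases near $0$ and tends to $-\infty$ at $1$. Its maximizer is therefore a critical point, and the critical point equation is (2).

The expectation in (2) equals $\mathbb E\,w(\sqrt q|G|)$, where $w(t)=e^{-t^2/2}/(2\Phi(t)\Phi(-t))$. The ratio $w(t)/t$ decreases, because both $\Phi(t)$ and
$$\sqrt{2\pi}\,te^{t^2/2}\Phi(-t)=\int_0^\infty e^{-u-u^2/(2t^2)}du$$
increase. After division by $\sqrt q$, the left side of (2) increases from $0$ to $\infty$ and the right side decreases. So $q(\alpha)$ is unique and continuous. Since $\mathcal M_n$ is monotone in $n$, the limit holds for every $\alpha$. Together with Theorem 3.2(i), this proves Theorem 3.1.

Let $\vartheta$ be the angle between a target row and the matching row of a posterior sample. Then $\mathcal M_n=\frac2\pi\mathbb E\vartheta$, so $\mathbb E\vartheta\to\arccos q(\alpha)<\pi/2$. This is the specialization stated in Section 3.1.

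### D.3 The size of the jump

Given the train and test inputs, the vector $(s_1,h^L_1(x))$ has the same second moments as the vector of train and test labels. Let $\hat s(x)$ be the ridge predictor computed from $s_1$ in place of $y$. By (8), its error tends to $e(\alpha)$, and $\mathbb E\hat s^2\to1-e(\alpha)$.

Since $h_1^L(x)=\pm1$, clipping $\hat s$ to $[-1,1]$ lowers the squared error by at least $(|\hat s|-1)_+^2$. Given the training data, $\hat s(x)$ is a centered Gaussian. The function $g$ is convex, so Jensen's inequality bounds the expected gain below by $g(\mathbb E\hat s^2)$. By exchangeability of the units,

$$
\limsup\mathcal M_n\le e(\alpha)-g(1-e(\alpha)).
$$

### D.4 Decay of the error

Constants in this subsection do not depend on $\alpha$, and we may assume that $\alpha$ is large. Let $\theta=(W_1,\dots,W_L)$, and write $h_\theta$ for its last hidden layer.

**Stability.** Fix $\eta\in(0,1)$. Let $\tilde\theta$ be either $\theta$ or $\sqrt{1-\eta}\,\theta+\sqrt\eta\,\theta_0$, with $\theta_0$ an independent copy. We claim that, w.h.p. over the weights and a fresh input $x$,

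$$
\|h_\theta(x)-h_{\tilde\theta}(x')\|^2\le C\eta^{3^{-L}}k\quad\text{for all }x'\text{ with }\|x-x'\|^2\le\eta d. \tag{10}
$$

Put $\eta_\ell=\eta^{3^{-\ell}}$. W.h.p. the weight matrices and the post-activations at $x$ have norm $O(\sqrt d)$, and the weight perturbations have norm $O(\sqrt{\eta d})$. Also w.h.p., at most $C\eta_\ell d$ pre-activations of layer $\ell$ at $x$ have modulus at most $\eta_\ell$.

If the two sets of post-activations at layer $\ell-1$ are at squared distance $O(\eta_{\ell-1}d)$, so are the pre-activations $z,z'$ at layer $\ell$. A Lipschitz activation preserves this bound. For the sign,

$$
\|\mathrm{sign}\,z-\mathrm{sign}\,z'\|^2\le4\,\#\{i:|z_i|\le\eta_\ell\}+4\eta_\ell^{-2}\|z-z'\|^2=O(\eta_\ell d).
$$

Induction proves (10).

**Entropy.** Take the perturbed $\tilde\theta$ with $\eta=1/\alpha$. Its mutual information with $\theta$ is at most $Cd^2\log\alpha$. By (10), it predicts each entry of $S$ with error probability at most $C\alpha^{-3^{-L}}+o(1)$. Fano's inequality gives, for large $d$,

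$$
H(S\mid X)\le I(\theta;\tilde\theta)+H(S\mid X,\tilde\theta)\le\tau^2nk,\qquad\tau:=C\alpha^{-c}.
$$

By exchangeability, the conditional entropies of successive rows are non-increasing. So the entropy of the last row, given $X$ and the other rows, is at most $\tau^2k$.

Let $\pi$ be the posterior of $\theta$ given the first $n-1$ rows of $(X,S)$, and put $Z=\pi\{\theta':h_{\theta'}(x^n)=h_\theta(x^n)\}$. The entropy bound reads $\mathbb E\log(1/Z)\le\tau^2k$. Hence $Z\ge e^{-\tau k}$ with probability at least $1-\tau$.

**Agreement.** Let $A(\theta,\theta')=\{x:h_\theta(x)=h_{\theta'}(x)\}$. Call $\theta'$ *bad* if this set has Gaussian measure below $e^{-2\tau k}$.

The posterior given all $n$ rows is $\pi$ restricted to the $\theta'$ that agree with $\theta$ at $x^n$, divided by $Z$. Since $x^n$ is independent of $(\theta,\pi)$, the bad $\theta'$ that agree have expected $\pi$-mass at most $e^{-2\tau k}$. A sample $\theta'$ from the posterior given $(X,S)$ is therefore bad with probability at most $\tau+e^{-\tau k}$.

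If $\theta'$ is not bad, Gaussian concentration shows that a fresh $x$ is w.h.p. within squared distance $C\tau d$ of some $x'\in A(\theta,\theta')$. Both $\theta$ and $\theta'$ follow the prior and are independent of $x$, so (10) applies to each with $\eta=C\tau$. Since they agree at $x'$,

$$
\mathcal M_n=\frac1{2k}\,\mathbb E\|h_\theta(x)-h_{\theta'}(x)\|^2\le2\tau+C\tau^{3^{-L}}+o(1).
$$

This completes the proof of Theorem 3.2. ∎

### D.5 Finite precision

We prove Proposition 5.1. The bound $\mathcal E_n\ge\mathcal M_n$ holds as before.

At most $2^{nk}$ subspaces are spanned by $k$ sign vectors. Let $E$ be one that does not contain the span of $S$. By Cramer's rule and Hadamard's inequality, $E^\perp$ contains an integer vector $u$ with $\|u\|\le k^k$ and $S^\top u\ne0$. The Gaussian $u^\top Sa/\sqrt k$ has variance at least $1/k$, so
$$\mathbb P\big(\mathrm{dist}(Sa/\sqrt k,E)\le2\cdot4^{-nk}\big)\le2k^{k+1}4^{-nk}.$$

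The noise has norm $o(4^{-nk})$ w.h.p. By a union bound and Proposition 4.1, w.h.p. the span of $S$ is the only one of these subspaces within distance $4^{-nk}$ of $y$. We recover $S$ from it as before.

Since $\det S^\top S\ge1$, the least singular value of $S$ is at least $(nk)^{-k/2}$. Least squares therefore recovers $a$ with error $o(1)$, and the resulting predictor is w.h.p. within $o(1)$ of that of D.1. The latter has bounded fourth moment, so truncating at a sufficiently slowly growing level gives $\mathcal E_n\le\mathcal M_n+o(1)$. ∎
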